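# Flow Matching for Anisotropic Modes: The Limits of Source and Coupling Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture-Modeling Flow Matching (MM-FM) combines a Gaussian mixture source with a mode-dependent coupling. Its analysis bounds the Lipschitz constant of the velocity field independently of the mode covariances. We show that this bound needs a factor $\sqrt\kappa$, where $\kappa$ is the condition number of a mode, and we ask whether a better design can remove it.

Fix a smooth, strongly log-concave shape, stretch it to condition number $\kappa$, and let $\Lambda$ be the time-integrated Euclidean Lipschitz constant. Under the independent coupling, the infimum of $\Lambda$ over **all sources** with a finite mean is $(\frac14+o(1))\log\kappa$. It becomes $(\frac18+o(1))\log\kappa$ if the scalar schedule is also optimized. Both statements need a nondegeneracy condition, which every non-Gaussian elliptical target in our class satisfies.

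Overlapping Gaussian components do not restore boundedness. For explicit planar shapes and each fixed $m$, no $m$-component Gaussian source and no assignment rule keeps $\Lambda$ bounded, and moment-matched components give $\Lambda\ge c_m\sqrt\kappa$. For one of these shapes, however, we construct a mode coupling with seven non-Gaussian components whose Lipschitz constant is bounded uniformly in $\kappa$.

## 1. Introduction

Flow matching [2–4] leaves the source distribution and the coupling to the user. MM-FM, proposed by Luo et al. [1], adapts both to the data. Their Theorem 3.2 shows that a unimodal source can have an arbitrarily large time-integrated Lipschitz constant. Their Theorem 3.1 states that mode coupling avoids this: the Lipschitz constant is at most that of one whitened mode, whatever the covariances are.

Thin modes are the natural test of this statement, since they model data near a union of manifolds. When a mode is not Gaussian, its thin coordinates can carry information about its thick ones. The thick velocity then changes by a constant amount over a distance $\kappa^{-1/2}$. A designer can respond by reshaping the source, changing the schedule, or splitting the mode into overlapping components. We study each option.

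- **The bound of [1] needs a factor $\sqrt\kappa$**, and this factor is exact in the worst case (Proposition 2.1).
- **No source restores it under the independent coupling.** For each smooth, strongly log-concave shape satisfying a nondegeneracy condition, we find the leading term of the optimal cost over all sources (Theorem 3.1).
- **No fixed number of Gaussian components restores it** for a planar shape in this class, unless the shape is a finite sum of sheared product measures (Theorem 3.2).
- **Non-Gaussian components can restore it.** Seven suffice for a shape on which every fixed number of Gaussian components fails (Theorem 3.3).

## 2. Background

### 2.1. Flow matching with mode coupling

Let $(Z_0,Z_1)\sim\pi$ couple a source $p$ to a target $q$ on $\mathbb R^d$. All sources have a finite first moment. Set

$$Z_t=(1-t)Z_0+tZ_1,\qquad u_t(z)=\mathbb E[\dot Z_t\mid Z_t=z],\qquad \Lambda(\pi)=\int_0^1\mathrm{Lip}(u_t)\,dt .$$

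Norms are Euclidean, and matrix norms are operator norms. The cost $\Lambda$ is the quantity bounded from below in [1, Theorem 3.2]. It is unchanged by translating the source or reparametrizing time.

Where stated, we allow a general *schedule* $Z_t=a_tZ_0+b_tZ_1$. Here $a,b\in C^1([0,1])$ are positive on $(0,1)$, with $a_0=b_1=1$, $a_1=b_0=0$ and $(a/b)'<0$.

A *mode coupling with $m$ components* has the form

$$\pi=\sum_{k=1}^m c_k\,p_k\otimes q_k,\qquad \sum_{k=1}^m c_kq_k=q .$$

The decomposition of $q$ is arbitrary, so every soft or hard assignment rule is included. The coupling is *Gaussian* if each $p_k$ is a nondegenerate Gaussian. It is *moment-matched* if, in addition, $p_k$ has the mean and covariance of $q_k$. This holds at every fixed point of population EM with full covariances and posterior assignment.

### 2.2. The Lipschitz bound of MM-FM

In [1], the pair $(p_k,q_k)$ is the image of a base pair $(\tilde p,\tilde q)$ under $z\mapsto\Sigma_k^{1/2}z+\mu_k$, and the modes have disjoint convex supports. Let $\tilde u_t$ be the field of $\tilde p\otimes\tilde q$. On mode $k$, Lemmas 6.2 and 6.3 of [1] give

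$$\nabla u_t=\Sigma_k^{1/2}\,(\nabla\tilde u_t)\,\Sigma_k^{-1/2}.\tag{2.1}$$

The proof of $\mathrm{Lip}(u_t)\le\mathrm{Lip}(\tilde u_t)$ then equates the norm of this matrix with that of $\nabla\tilde u_t$. This is valid for spherical modes, or in the Mahalanobis norm of the mode, but not in general.

**Proposition 2.1.** *On a mode with condition number $\kappa$, $\mathrm{Lip}(u_t)\le\sqrt\kappa\,\mathrm{Lip}(\tilde u_t)$. If $\nabla\tilde u_t$ is somewhere not a multiple of the identity, then a suitably oriented mode has $\mathrm{Lip}(u_t)\ge c\sqrt\kappa$, with $c>0$ independent of $\kappa$. Equality holds in the upper bound at $t=1/4$ when $\tilde p=\tilde q$ is uniform on a square and the mode is stretched along a diagonal.*

The straightness and length bounds of [1] do not use this step.

## 3. Main Results

We fix the shape of one mode and vary its covariance.

**Assumption 1.** Let $d\ge2$. The shape $\tilde q=e^{-V}$ has mean zero and identity covariance. The potential $V$ is smooth, $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, and each derivative of $V$ of order at least three is bounded. The target $q$ is the law of $\Sigma^{1/2}X$, where $X\sim\tilde q$ and

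$$\Sigma=\mathrm{diag}(s_1^2,\dots,s_d^2),\qquad s_1\ge\dots\ge s_d>0,\qquad\kappa=s_1^2/s_d^2 .$$

**Assumption 2.** The vector $e_1$ lies in the linear span of $\{\nabla^2V(y)e_d:y\in\mathbb R^d\}$.

Given Assumption 1, Assumption 2 holds for every non-Gaussian radial shape. For $d=2$ it holds exactly when $X_1$ and $X_2$ are dependent (Lemma 4.5).

### 3.1. One arbitrary source per mode

**Theorem 3.1.** *Under Assumptions 1 and 2, as $\kappa\to\infty$,*

$$\inf_p\Lambda(p\otimes q)=\Big(\frac14+o(1)\Big)\log\kappa,\qquad \inf_{p,\ (a,b)}\Lambda(p\otimes q)=\Big(\frac18+o(1)\Big)\log\kappa .$$

*The second infimum also ranges over schedules, and the errors are uniform in the intermediate eigenvalues of $\Sigma$.*

*Moreover, under Assumption 1 alone, for $0\le\gamma<\frac12$ and $\bar s\in[s_d,s_1]$, the source $p=\mathcal N(0,\bar s^{2-2\gamma}\Sigma^\gamma)$ satisfies*

$$\Lambda(p\otimes q)\le\frac{1-\gamma}{2}\log\kappa+\log2+\frac{2d(\beta/\alpha-1)}{1-2\gamma}.\tag{3.1}$$

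The lower bounds allow $p$ to depend on $q$ in any way. In particular, $p$ may equal $q$ or be a mixture with any number of components.

In the plane, the theorem gives a dichotomy. If Assumption 2 fails, then $\tilde q$ is a product and the matrices in (2.1) are diagonal. The source $\mathcal N(0,\Sigma)$ then has bounded cost, by (3.1) at $\kappa=1$.

The lower bound also applies to separated modes. Translate several fixed pairs $(p_k,q_k)$ apart. Near mode $k$, the mass and flux of the others tend to zero, so $u_t$ converges locally in measure to the field of $p_k\otimes q_k$. Fatou's lemma gives $\liminf\Lambda\ge\max_k\Lambda(p_k\otimes q_k)$.

### 3.2. Overlapping Gaussian components

A *sheared product* on $\mathbb R^2$ is a function $f(x_1)g(x_2-\omega x_1)$ with $f,g\ge0$ integrable and $\omega\in\mathbb R$. The *shear rank* of $\tilde q$ is the least number of sheared products that sum to it almost everywhere.

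**Theorem 3.2.** *Let $d=2$, let Assumption 1 hold, and suppose that $\tilde q$ has shear rank greater than $m$.*

1. *The infimum of $\Lambda(\pi)$ over Gaussian mode couplings with at most $m$ components tends to infinity as $\kappa\to\infty$.*
2. *There is $c=c(\tilde q,m)>0$ such that every moment-matched one has $\Lambda(\pi)\ge c\sqrt\kappa$.*

*Both statements also hold for the mode-conditioned cost $\max_k\Lambda(p_k\otimes q_k)$.*

For example, the density proportional to $e^{-|x|^2/2}/(1+|x|^2)$, rescaled to identity covariance, satisfies Assumption 1 and has infinite shear rank (Lemma 4.6). On this shape, moment-matched MM-FM costs at least $c_m\sqrt\kappa$ for every $m$. A spherical source costs at most $\frac12\log\kappa+O(1)$, by (3.1). The order $\sqrt\kappa$ in part 2 is attained with one component, by (2.1).

### 3.3. Overlapping non-Gaussian components

**Theorem 3.3.** *There are a planar shape of infinite shear rank satisfying Assumptions 1 and 2, and a constant $C$, with the following property. For every $\Sigma$ as in Assumption 1, some mode coupling with seven components has $\sup_{0<t<1}\mathrm{Lip}(u_t)\le C$.*

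Theorems 3.1 and 3.2 both apply to this shape. For it, a bounded cost requires a dependent coupling and, within mode couplings of fixed size, non-Gaussian components.

## 4. Proofs

We work with the whitened variables $W=\Sigma^{-1/2}Z_0$ and $X=\Sigma^{-1/2}Z_1$. Primes on random variables denote independent copies. Assumption 1 implies that $\tilde q$ has Gaussian tails and bounded derivatives of every order.

The first lemma expresses the cost of an independent coupling through a denoiser. Put

$$Y_\sigma=X+\sigma W,\qquad M_\sigma(y)=\mathbb E[\sigma W\mid Y_\sigma=y],\qquad J_\sigma=\nabla M_\sigma .$$

Regard $b$ as a function of $\sigma=a_t/b_t$ and let $\theta=-d\log b/d\log\sigma$. For the linear schedule, $\theta=\sigma/(1+\sigma)$. Finally, set

$$\ell(\sigma)=\sup_y\big\|\Sigma^{1/2}J_\sigma(y)\Sigma^{-1/2}-\theta(\sigma)I\big\|,\qquad v=\mathrm{Var}(W_1).$$

**Lemma 4.1.** *Under Assumption 1 and the independent coupling, $\Lambda=\int_0^\infty\ell(\sigma)\,d\sigma/\sigma$. For all $\sigma$ and $y$,*

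- *(a) $|J_{ij}|\le(s_j/s_i)\,\ell$ for $i\ne j$;*
- *(b) $\|J\|\le d(\beta/\alpha)(\theta+\ell)$, so in particular $\theta+\ell\ge0$;*
- *(c) $\theta-\ell\le\sigma\sqrt{\beta v}$.*

*Proof.* Differentiating $Z_t=b_t\Sigma^{1/2}Y_{\sigma_t}$ and conditioning gives

$$\nabla u_t=\frac{\dot\sigma}{\sigma}\big(\Sigma^{1/2}J_\sigma\Sigma^{-1/2}-\theta I\big).$$

This yields the formula for $\Lambda$, part (a), and the bound $|J_{ii}-\theta|\le\ell$.

Given $Y_\sigma=y$, the law of $W$ is its prior law weighted by $\tilde q(y-\sigma w)$. Hence

$$J_\sigma(y)=\mathrm{Cov}(X,\nabla V(X)\mid Y_\sigma=y).$$

Writing this covariance with two conditionally independent copies gives

$$\operatorname{tr}J\ge\alpha\operatorname{tr}\mathrm{Cov}(X\mid y),\qquad \|J\|\le\beta\operatorname{tr}\mathrm{Cov}(X\mid y).$$

Since $\operatorname{tr}J\le d(\theta+\ell)$, part (b) follows. By Cauchy–Schwarz,

$$\theta-\ell\le\mathbb E J_{11}(Y_\sigma)\le\sigma\sqrt{v\,\mathbb E(\partial_1V(X))^2}.$$

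Integration by parts gives $\mathbb E(\partial_1V)^2=\mathbb E\,\partial_1^2V\le\beta$, which proves (c). □

**Proof of Theorem 3.1: lower bounds.** Fix an integer $n\ge2$. Constants $C$ depend only on $n$ and $\tilde q$. Let $T=\log\kappa\ge1$. We may assume $\Lambda\le T$ and $\mathbb EW=0$. Also $v>0$, since otherwise Lemma 4.1(c) gives $\Lambda\ge\int_0^\infty\theta\,d\sigma/\sigma=\infty$. Define

$$R=\|W-W'\|_{L^{n+1}},\qquad \Theta(\bar\sigma)=\int_0^{\bar\sigma}(\theta+\ell)\,\frac{d\sigma}{\sigma}\le\Lambda-\log b(\bar\sigma)<\infty .$$

*Step 1: the cost controls the whitened size of the source.* The matrix $J$ may have a larger norm than its conjugate $\Sigma^{1/2}J\Sigma^{-1/2}$, so we use an intermediate scaling.

Let $D$ be diagonal with $D_1=1$. If $s_i/s_{i+1}\le T^2$, set $D_i/D_{i+1}=s_i/s_{i+1}$. Otherwise set $D_i/D_{i+1}=T$ and place a cut between $i$ and $i+1$. Then $T^{-2d}\le D_i\le1$, and the cuts divide the indices into blocks.

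The block-diagonal parts of $DJD^{-1}$ and $\Sigma^{1/2}J\Sigma^{-1/2}$ coincide, so this part is within $\ell$ of $\theta I$. For $i<j$ in different blocks,

$$T\le D_i/D_j\le s_i/(Ts_j).$$

By Lemma 4.1(a), the entries of $DJD^{-1}$ above the blocks are at most $\ell/T$ in absolute value. By Lemma 4.1(b), those below are at most $C(\theta+\ell)/T$. Therefore

$$\langle z,DJD^{-1}z\rangle\le\lambda(\sigma)|z|^2,\qquad \lambda=(1+C/T)(\theta+\ell)+C\ell/T\ge0 .$$

Let $\Delta=D(Y_\sigma-Y_\sigma')$ and $\psi(z)=|z|^{n+1}/(1+\varepsilon|z|^{n+1})$. The gradient of $\psi$ is bounded, is a nonnegative multiple of $z$, and satisfies $z\cdot\nabla\psi\le(n+1)\psi$. Conditioning on $(Y_\sigma,Y_\sigma')$ gives

$$\sigma\frac{d}{d\sigma}\mathbb E\psi(\Delta)=\mathbb E\big[\nabla\psi(\Delta)\cdot D\big(M_\sigma(Y_\sigma)-M_\sigma(Y'_\sigma)\big)\big]\le(n+1)\lambda\,\mathbb E\psi(\Delta).$$

Apply Grönwall's inequality on $(0,\bar\sigma]$ and let $\varepsilon\to0$. By Jensen's inequality, $\bar\sigma R\le\|Y_{\bar\sigma}-Y'_{\bar\sigma}\|_{L^{n+1}}$. Using $\Lambda\le T$, we obtain

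$$\bar\sigma R\le C\,T^{2d}\exp\big((1+C/T)\Theta(\bar\sigma)\big).\tag{4.1}$$

In particular, $R$ and $v$ are finite.

*Step 2: the whitened source is narrow in the thick direction.* Put $\bar W=W/R$, so that $\|\bar W\|_{L^{n+1}}\le1$. For fixed $y$, define

$$G_y(\eta)=\mathbb E\big[(\bar W_1-\bar W_1')\,\partial_d\tilde q(y-\eta\bar W)\,\tilde q(y-\eta\bar W')\big].$$

Then $|G_y^{(n)}|\le C$. Let $\rho_\sigma\le\|\tilde q\|_\infty$ be the density of $Y_\sigma$. The quotient rule gives

$$\rho_\sigma(y)^2\,(J_\sigma)_{1d}(y)=\eta\,G_y(\eta),\qquad \eta=R\sigma .$$

By Lemma 4.1(a), $\int_0^\infty|G_y|\,d\eta\le C\Lambda\kappa^{-1/2}$. Lemma 4.3, applied with $h=\kappa^{-1/(2n+2)}$, now yields

$$|G_y'(0)|\le CT\kappa^{-1/2+1/(n+1)}.$$

On the other hand, direct differentiation gives

$$G_y'(0)=\tilde q(y)^2\;e_1^\top\mathrm{Cov}(\bar W)\,\nabla^2V(y)e_d .$$

By Assumption 2, $e_1$ is a fixed linear combination of finitely many vectors $\nabla^2V(y)e_d$. Taking the same combination of the quantities $G_y'(0)/\tilde q(y)^2$, we get

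$$v/R^2\le CT\kappa^{-1/2+1/(n+1)}.\tag{4.2}$$

*Step 3: combining the estimates.* Set $A=(\frac14-\frac1{2n+2})T$. Whenever $\Theta(\bar\sigma)\le CT$, inequalities (4.1) and (4.2) imply

$$\Theta(\bar\sigma)\ge A+\log(\bar\sigma\sqrt v)-C(1+\log T).\tag{4.3}$$

For a general schedule, take $\bar\sigma=v^{-1/2}$. Lemma 4.1(c) gives $\Theta(\bar\sigma)\le2\Lambda+\sqrt\beta$. Hence $\Lambda\ge A/2-C(1+\log T)$.

For the linear schedule, take $\bar\sigma=1$, where $\Theta(1)=\log2+\int_0^1\ell\,d\sigma/\sigma$. We also have

$$\int_1^\infty\ell\,\frac{d\sigma}\sigma\ge-\log\sqrt v-\log2-\sqrt\beta .$$

This is trivial if $v\ge1$, and otherwise follows by integrating Lemma 4.1(c) over $[1,v^{-1/2}]$. Adding it to (4.3) cancels $\log\sqrt v$ and gives $\Lambda\ge A-C(1+\log T)$.

Letting $\kappa\to\infty$ and then $n\to\infty$ proves both lower bounds. □

**Proof of Theorem 3.1: upper bounds.** For the stated source, the coordinates of $W$ are independent Gaussians with standard deviations $w_i=(\bar s/s_i)^{1-\gamma}$. These satisfy

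$$w_1\le1\le w_d,\qquad w_d/w_1=\kappa^{(1-\gamma)/2}.$$

Let $r_i=\sigma w_i$ and $H=\mathrm{diag}(r_i)$. Then $J=I-\mathrm{Cov}(X\mid y)H^{-2}$.

A density whose potential has Hessian between positive definite matrices $P$ and $P'$ has covariance between $P'^{-1}$ and $P^{-1}$. These are the Cramér–Rao and Brascamp–Lieb inequalities [10, Lemma 2]. They give $\alpha\le1\le\beta$ and

$$(\beta I+H^{-2})^{-1}\preceq\mathrm{Cov}(X\mid y)\preceq(\alpha I+H^{-2})^{-1}.$$

Put $f(x)=x^2/(1+x^2)$, $J^0=f(H)$ and $K=\beta/\alpha-1$. Both diagonal bounds lie between $J^0-K(J^0)^2$ and $J^0+K(J^0)^2$. Thus $\mathrm{Cov}(X\mid y)=J^0+KJ^0QJ^0$ for some $Q$ with $\|Q\|\le1$, and

$$J=J^0-KJ^0Q(I-J^0).$$

Let $\nu=1/(1-\gamma)\in[1,2)$, so that $s_i/s_j=(r_j/r_i)^\nu$. Then

$$\|\Sigma^{1/2}J\Sigma^{-1/2}-J^0\|\le K\max_{i,j}\frac{r_i^{2-\nu}}{1+r_i^2}\cdot\frac{r_j^\nu}{1+r_j^2}\le K\sum_j\frac{r_j^\nu}{1+r_j^2}.$$

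The integral of the right side against $d\sigma/\sigma$ is at most $Kd(\frac1\nu+\frac1{2-\nu})\le 2Kd/(1-2\gamma)$.

It remains to integrate $\|J^0-\theta I\|$. With $g(x)=x/(1+x)$, we have

$$\int_0^\infty\big(f(\sigma w_d)-f(\sigma w_1)\big)\frac{d\sigma}\sigma=\log\frac{w_d}{w_1},\qquad\int_0^\infty|f-g|\,\frac{dx}x=\log2 .$$

For the linear schedule,

$$\|J^0-\theta I\|\le f(\sigma w_d)-f(\sigma w_1)+|f-g|(\sigma),$$

which proves (3.1).

For the second infimum, take $\bar s=\sqrt{s_1s_d}$, so that $w_1w_d=1$. Use the schedule

$$\sigma=\frac{1-t}{t},\qquad b=[(1+\sigma w_1)(1+\sigma w_d)]^{-1/2},\qquad a=\sigma b .$$

Here $\theta=\frac12(g(\sigma w_1)+g(\sigma w_d))$. Comparing $\theta$ with the midpoint of $f(\sigma w_1)$ and $f(\sigma w_d)$ gives (3.1) with its first term halved. In both cases, the choice $\gamma=\frac12-(\log\kappa)^{-1/2}$ matches the lower bound. □

Theorem 3.2 rests on a rigidity property. If the thick velocity ignores the thin coordinate exactly, then Gaussian components can only produce targets of small shear rank.

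**Lemma 4.2.** *Let $d=2$, and let $\lambda_1,\dots,\lambda_m$ be nonzero measures dominated by a multiple of $\tilde q$. Let $(W,X)$ have law proportional to $\sum_k\mathcal N(\mu_k,S_k)\otimes\lambda_k$, with $S_k\succ0$. Suppose that, for every $\tau>0$, the function $\mathbb E[X_1\mid W+\tau X]$ depends only on the first coordinate. Then $\sum_k\lambda_k$ is a sum of $m$ sheared products.*

*Proof.* In component $k$, let $\varphi_k$ be the density of $W_1$. Write $W_2=\nu_k+\omega_kW_1+\sqrt{v_k}\,G$, with $G$ an independent standard Gaussian. For $U=W+\tau X$, this gives

$$U_2=\nu_k+\omega_kU_1+\tau(X_2-\omega_kX_1)+\sqrt{v_k}\,G .$$

Let

$$f_\tau(u)=\mathbb E[X_1\mid U_1=u]=\frac{\sum_k\int x_1\varphi_k(u-\tau x_1)\,d\lambda_k}{\sum_k\int\varphi_k(u-\tau x_1)\,d\lambda_k}.$$

By hypothesis, $X_1-f_\tau(U_1)$ has mean zero given $U$. Testing against $e^{i\zeta U_2/\tau}$ given $U_1=u$, we obtain

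$$\sum_k\exp\Big(\frac{i\zeta(\nu_k+\omega_ku)}{\tau}-\frac{v_k\zeta^2}{2\tau^2}\Big)A_k(\tau,u,\zeta)=0,\tag{4.4}$$

where

$$A_k=\int\big(x_1-f_\tau(u)\big)\,e^{i\zeta(x_2-\omega_kx_1)}\varphi_k(u-\tau x_1)\,d\lambda_k .$$

The Gaussian tails of $\lambda_k$ make each $A_k$ analytic in $\tau$ near every real point, including $\tau=0$.

Group the components according to the triple $(\nu_k,\omega_k,v_k)$. For $\zeta\ne0$ and all but finitely many $u$, different groups have different exponents in (4.4). By Lemma 4.4, $\sum_{k\in\mathcal G}A_k=0$ near $\tau=0$ for each group $\mathcal G$. Analyticity and continuity extend this identity to all $\tau\ge0$ and all $u,\zeta$.

Fix a group, with shear $\omega$, and define

$$F_\tau(u)=\sum_{k=1}^m\int_{-\infty}^u\!\int\varphi_k(r-\tau x_1)\,d\lambda_k\,dr,\qquad F^\zeta_\tau(u)=\sum_{k\in\mathcal G}\int_{-\infty}^u\!\int e^{i\zeta(x_2-\omega x_1)}\varphi_k(r-\tau x_1)\,d\lambda_k\,dr .$$

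Both functions solve $\partial_\tau F+f_\tau\partial_uF=0$, and $\partial_uF_\tau>0$. The maps $\Psi_\tau=F_\tau^{-1}\circ F_0$ are therefore the characteristics of this equation, and $F^\zeta_\tau\circ\Psi_\tau=F^\zeta_0$.

Let $B_k$ be the image of $\lambda_k$ under $x\mapsto x_2-\omega x_1$, and let $\widehat B_k$ be its Fourier transform. We have shown that

$$dF^\zeta_\tau=\sum_{k\in\mathcal G}\widehat B_k(\zeta)\,(\Psi_\tau)_\#\varphi_k .$$

Rescale the line by $1/\tau$ and let $\tau\to\infty$. The measures $(\Psi_\tau/\tau)_\#\varphi_k$ are tight, being dominated by a fixed multiple of the law of $U_1/\tau$. Let $P_k$ be their limits along a subsequence. For every bounded continuous $h$ and every $\zeta$,

$$\sum_{k\in\mathcal G}\int h(x_1)e^{i\zeta(x_2-\omega x_1)}\,d\lambda_k=\sum_{k\in\mathcal G}\widehat B_k(\zeta)\int h\,dP_k .$$

Thus $\sum_{k\in\mathcal G}\lambda_k$ equals $\sum_{k\in\mathcal G}P_k\otimes B_k$ in the coordinates $(x_1,x_2-\omega x_1)$. Each product is dominated by an absolutely continuous measure, so its factors have densities. Summing over the groups proves the lemma. □

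**Proof of Theorem 3.2.** Rescale so that $s_1=1$. Suppose that one of the statements fails. Then there is a sequence of Gaussian mode couplings of one of two kinds:

- (i) $\kappa\to\infty$ and $\Lambda\le A$ for a fixed $A$;
- (ii) the couplings are moment-matched and $\Lambda/\sqrt\kappa\to0$.

Write the whitened couplings as $\sum_kc_k\mathcal N(\mu_k,S_k)\otimes\tilde q_k$, with $\mathbb EW_1=0$, and their fields as $\tilde u_t$. We pass to subsequences freely. Since $c_k\tilde q_k\le\tilde q$, these measures converge weakly to measures $\lambda_k$ with sum $\tilde q$. Call $k$ *heavy* if $\lambda_k\ne0$.

*Step 1: compactness.* We claim that $\mathbb EW_1^2$ is bounded and that each heavy $S_k$ stays in a compact set of positive definite matrices.

In case (ii), $\mathbb EW_1^2=1$ and $S_k=\mathrm{Cov}(\tilde q_k)$. The bound $\tilde q_k\le\tilde q/c_k$ controls both the second moments and the one-dimensional marginal densities of $\tilde q_k$. The claim follows.

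In case (i), $\int_0^1|u_t(0)|\,dt\le\mathbb E|Z_1-Z_0|+\Lambda\sup_t\mathbb E|Z_t|<\infty$. The law of $Z_t$ is therefore the image of $q$ under the flow of $u$ [15, Proposition 8.1.8]. By Grönwall's inequality, this flow is $e^A$-bi-Lipschitz. Hence $\mathbb EW_1^2\le2e^{2A}$. The flow also distorts areas by at most $e^{2A}$, and this remains true after whitening.

It follows that the whitened source has density at most $e^{2A}\|\tilde q\|_\infty$. This bounds $\det S_k$ from below for heavy $k$.

For an upper bound, choose a fixed disc of $\tilde q$-mass at least $1-c_k/2$. Its image at time $1/2$ has bounded area and carries mass at least $c_k/2$ of the $k$-th component of $(W+X)/2$. Since $\tilde q$ is dominated by a multiple of a fixed Gaussian, that component has density at most $C\det(I+S_k)^{-1/2}$. So $\det(I+S_k)$ is bounded, which proves the claim.

*Step 2: passing to the limit.* We may assume that $S_k$ and $\mu_{k,1}$ converge for heavy $k$. We may also assume that each difference $\mu_{k,2}-\mu_{l,2}$ of heavy components converges in $[-\infty,\infty]$. Divide the heavy components into clusters within which these limits are finite. Fix a cluster $\mathcal C$, and translate the source so that its means converge.

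Fix $t\in(0,1)$, and consider the density $\rho_t$ of the whitened interpolant and the flux $\rho_t\tilde u_{t,1}$. Their components behave as follows.

- The terms in $\mathcal C$ converge locally uniformly to those of $\pi_{\mathcal C}=\sum_{k\in\mathcal C}\mathcal N(\mu_k,S_k)\otimes\lambda_k$, taken at the limiting parameters. The limiting density is positive.
- The other heavy terms tend to zero locally uniformly.
- The remaining terms tend to zero in $L^1$, because their mass is $c_k\to0$ and their flux has norm at most $\sqrt{c_k}\,\|X_1-W_1\|_{L^2}$.

Hence $\tilde u_{t,1}$ converges locally in measure to the first component of the field of $\pi_{\mathcal C}$. In both cases (i) and (ii),

$$\int_0^1\sup_z|\partial_2\tilde u_{t,1}(z)|\,dt\le\Lambda/\sqrt\kappa\to0 .$$

The limiting first component is therefore independent of $z_2$ for almost every $t$, and for all $t\in(0,1)$ by continuity.

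Since $X-W=(X-\Sigma^{-1/2}Z_t)/(1-t)$, this is the hypothesis of Lemma 4.2 with $\tau=t/(1-t)$. So $\sum_{k\in\mathcal C}\lambda_k$ is a sum of $|\mathcal C|$ sheared products. Adding over the clusters shows that $\tilde q$ has shear rank at most $m$, a contradiction.

For the mode-conditioned cost, apply both steps to each heavy component alone, using $\tilde q_k\le\tilde q/c_k$. Each $\lambda_k$ is then a sheared product, which gives the same contradiction. □

**Proof of Theorem 3.3.** Let $\phi$, $\phi_-$ and $\phi_+$ be the centered isotropic Gaussian densities on $\mathbb R^2$ with variances $1$, $0.9$ and $1.1$. Put

$$g(x)=\frac{x_1e^{-|x|^2}}{1+|x|^2},\qquad \mathcal D=x_1+\partial_1 .$$

Define the signed density

$$\Pi(w,x)=\phi(w)\Big[\partial_2^2g(x)-w_1w_2\,\mathcal D\partial_2g(x)+(w_2^2-1)\,(g+\partial_1\mathcal Dg)(x)\Big].$$

For a small fixed $\delta>0$, the whitened coupling and its target marginal are

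$$\pi=\tfrac12\phi_-\otimes\phi_-+\tfrac12\phi_+\otimes\phi_++\delta\Pi,\qquad \tilde q=\tfrac12(\phi_-+\phi_+)+\delta\,\partial_2^2g .$$

*The shape.* Since $\int g=0$, the shape has mean zero and identity covariance. At $\delta=0$, its potential is, up to a constant,

$$\frac{|x|^2}{2.2}-\log\Big(1+\frac{11}{9}e^{-\tau|x|^2/2}\Big),\qquad\tau=\frac{20}{99}.$$

The Hessian is at least $(\frac1{1.1}-\frac{22\tau}{9e})I\succeq\frac12I$, and the derivatives of order at least two are bounded. The ratio $\partial_2^2g/(\phi_-+\phi_+)$ is a Schwartz function, so Assumption 1 holds for small $\delta$.

For $x_1>0$, the slice $\tilde q(x_1,\cdot)$ is meromorphic, with poles exactly at $\pm i\sqrt{1+x_1^2}$. Lemma 4.6 shows that the shear rank is infinite, and Lemma 4.5 then gives Assumption 2.

*Seven components.* Write $\Pi=\sum_{j=1}^3\psi_j\otimes h_j$, where $|\psi_j|,|h_j|\le B\phi_+$ for some constant $B$. Then

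$$\tfrac12\phi_+\otimes\phi_++\delta\Pi=\frac1{12}\sum_{j=1}^3\sum_\pm\Big(\phi_+\pm\frac{\psi_j}{2B}\Big)\otimes\big(\phi_+\pm12B\delta\,h_j\big).$$

If $24B^2\delta\le1$, every factor is at least $\phi_+/2$. Thus $\pi$ is a mode coupling with seven components, and $\pi\ge\frac18\phi_+\otimes\phi_+$.

*The thick velocity is linear.* Use the Fourier kernel $e^{i(\eta\cdot w+\xi\cdot x)}$, and write $\hat g(\xi)=e^{-\xi_1^2/2}\Gamma(\xi)$ and $\Gamma'=\partial_{\xi_1}\Gamma$. Then

$$\widehat\Pi=-e^{-(|\eta|^2+\xi_1^2)/2}\Big[(\xi_2^2+\eta_2^2)\,\Gamma+\eta_2(\eta_1\xi_2-\eta_2\xi_1)\,\Gamma'\Big].$$

At $\eta=\sigma\xi$, the bracket has $\eta_1$-derivative $\sigma\xi_2^2\Gamma'$ and $\xi_1$-derivative $\xi_2^2\Gamma'$. The operator $\partial_{\eta_1}-\sigma\partial_{\xi_1}$ therefore annihilates it there. The same operator annihilates the exponential factor and the transforms of $\phi_\pm\otimes\phi_\pm$ there. Hence

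$$\mathbb E[W_1-\sigma X_1\mid X+\sigma W]=0\qquad\text{for every }\sigma>0 .$$

Let $\varsigma_t^2=t^2+(1-t)^2\in[\frac12,1]$ and $z=(1-t)w+tx$. The identity

$$x-w=\frac{2t-1}{\varsigma_t^2}\,z+\frac{(1-t)x-tw}{\varsigma_t^2}\tag{4.5}$$

shows that $\tilde u_{t,1}(z)=(2t-1)z_1/\varsigma_t^2$.

*The whole field is Lipschitz.* The last term in (4.5) has conditional mean zero under $\phi_\pm\otimes\phi_\pm$. So

$$\tilde u_t(z)=\frac{2t-1}{\varsigma_t^2}\,z+\delta\,\frac{j_t(z)}{\rho_t(z)},$$

where $j_t$ is the flux of that term under $\Pi$ and $\rho_t$ is the density of the interpolant.

Both $\Pi$ and $\nabla\Pi$ are $O(e^{-(|w|^2+|x|^2)/2.1})$. Integrate in the orthogonal coordinates $z/\varsigma_t$ and $((1-t)x-tw)/\varsigma_t$. With $r=|z|/\varsigma_t$, we obtain, uniformly in $t$,

$$|j_t|+\|\nabla j_t\|\le Ce^{-r^2/2.1},\qquad\rho_t\ge ce^{-r^2/2.2},\qquad|\nabla\rho_t|\le C(1+r)e^{-r^2/2.2}.$$

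Thus $\nabla\tilde u_t$ is uniformly bounded. It is also lower triangular. Mapping both endpoints by $\Sigma^{1/2}$ multiplies its only off-diagonal entry by $s_2/s_1\le1$, so the bound is uniform in $\Sigma$. □

At $\delta=0$, the construction has two Gaussian components and $\Lambda=\int_0^1|2t-1|\varsigma_t^{-2}dt=\log2$. This shape has shear rank two, so the rank hypothesis of Theorem 3.2 cannot be dropped.

**Proof of Proposition 2.1.** The upper bound follows from (2.1). If $A=\nabla\tilde u_t(z)$ is not a multiple of the identity, there are orthonormal vectors $e,f$ with $e^\top Af\ne0$. Take them as top and bottom eigenvectors of $\Sigma_k$. Then

$$e^\top\Sigma_k^{1/2}A\Sigma_k^{-1/2}f=\sqrt\kappa\,e^\top Af .$$

For the uniform law on $[-L,L]^2$, with $L=\sqrt3$, the field acts on each coordinate separately. At $t=1/4$, the conditional mean of a target coordinate is $0$ for $|z|\le L/2$ and $2z-L$ for $z\ge L/2$. So each coordinate of $\tilde u_{1/4}$ has slope $-4/3$ in the middle and $4/3$ near the ends.

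Hence $\mathrm{Lip}(\tilde u_{1/4})=4/3$, and $A=\frac43\mathrm{diag}(1,-1)$ on an open set. The vectors $e,f=(1,\pm1)/\sqrt2$ give $e^\top Af=4/3$, which proves equality. Distant translates give the same example with any number of disjoint modes. □

### 4.1. Auxiliary lemmas

**Lemma 4.3.** *[Interpolation] For $n\ge2$ and $G\in C^n([0,h])$,*

$$|G'(0)|\le C_n\Big(h^{-2}\int_0^h|G|+h^{n-1}\sup|G^{(n)}|\Big).$$

*Proof.* Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $n-1$. Equivalence of norms and scaling give $|P'(0)|\le C_nh^{-2}\int_0^h|P|$. Also $\int_0^h|G-P|\le h^{n+1}\sup|G^{(n)}|$. □

**Lemma 4.4.** *[Independence of exponentials] Let $P_1,\dots,P_r$ be distinct polynomials without constant term, and let $B_1,\dots,B_r$ be meromorphic near $0$. If $\sum_jB_j(\tau)e^{P_j(1/\tau)}=0$ for all small $\tau>0$, then every $B_j$ vanishes identically.*

*Proof.* Take a nontrivial relation with the fewest terms. It has at least two. Divide by the first term and differentiate. This gives a shorter relation of the same kind, so all its coefficients vanish. Then $(B_2/B_1)e^{(P_2-P_1)(1/\tau)}$ is a nonzero constant. This is impossible, since the exponential has an essential singularity at $0$. □

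**Lemma 4.5.** *[Nondegenerate shapes] Under Assumption 1, Assumption 2 holds if $\tilde q$ is radial and not Gaussian. For $d=2$, it holds if and only if $X_1$ and $X_2$ are dependent.*

*Proof.* For radial $V$ and $y\ne0$, we have $\nabla^2V(y)=A(|y|)I+B(|y|)yy^\top$. The function $B$ vanishes identically only for a Gaussian. The point $y=0$ puts $e_d$ in the span. A multiple $y$ of $e_1+e_d$ with $B(|y|)\ne0$ then puts $e_1$ in the span.

For $d=2$, the assumption fails exactly when $(\partial_1+\omega\partial_2)\partial_2V\equiv0$ for some $\omega$. This says that $X_2-\omega X_1$ is independent of $X_1$. The identity covariance forces $\omega=0$. □

**Lemma 4.6.** *[Infinite shear rank] Suppose that, for each $x_1>0$, the slice $\tilde q(x_1,\cdot)$ extends meromorphically to $\mathbb C$, with poles exactly at $\pm ih(x_1)$, where $h>0$ is injective. Then $\tilde q$ has infinite shear rank.*

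*Proof.* Suppose that $\tilde q=\sum_{k\le m}f_k(x_1)g_k(x_2-\omega_kx_1)$. For almost every $x_1$, the slice has Fourier transform

$$Q(x_1,\zeta)=\sum_kf_k(x_1)e^{i\omega_kx_1\zeta}\,\hat g_k(\zeta).$$

Choose $m+1$ distinct positive such points $y_0,\dots,y_m$. The matrix with entries $f_k(y_j)e^{i\omega_ky_j\zeta}$ has more rows than columns. Its entries lie in the integral domain of finite exponential sums with real frequencies. It therefore has a nonzero left null vector $(E_j)$ over that ring, and

$$\sum_jE_j(\zeta)\,Q(y_j,\zeta)=0 .$$

So a nontrivial finite linear combination of real translates of the slices vanishes. Distinct terms of this combination have disjoint, nonempty sets of poles, a contradiction. □

The lemma applies to the example in Section 3.2. Before rescaling, the potential $|x|^2/2+\log(1+|x|^2)$ has Hessian between $\frac34I$ and $3I$, and its higher derivatives are bounded.

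## 5. Further Comparison with Similar Works

**Choice of noise.** The closest earlier work is by Chen and Vanden-Eijnden [5]. For Gaussian targets, they show that the noise must be at least as rough as the data. They also observe numerically that matched-spectrum noise can fail on non-Gaussian data. Theorems 3.1 and 3.2 prove an obstruction of this kind, and extend it to non-Gaussian sources and to Gaussian mode couplings, respectively. Ahamed et al. [13] study the effect of anisotropy on optimization, and Zhou et al. [14] give sampling guarantees for non-Gaussian sources. We know of no published lower bound in $\kappa$ that holds for all sources.

**Lipschitz bounds and schedules.** Upper bounds for isotropic Gaussian sources appear in [7–9]. Our proof of (3.1) uses the covariance inequalities as in [7, 8, 10]. Chen, Vanden-Eijnden and Xu [6] show that a suitable scalar schedule gives a Lipschitz constant logarithmic in $\kappa$ for white noise and Gaussian targets. For a Gaussian target, a matched source removes that logarithm. Theorem 3.1 shows that under Assumptions 1 and 2, no source and scalar schedule remove it from the independent coupling.

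**Optimal transport.** The targets themselves are easy to transport. Chewi and Pooladian [10, Theorem 5] prove the following. If the source potential has Hessian at most $A^{-1}$ and the target potential has Hessian at least $B^{-1}$, with $A,B$ commuting and positive definite, then the Brenier map has Jacobian at most $A^{-1/2}B^{1/2}$.

Applied in both directions between $\mathcal N(0,\Sigma)$ and $q$, this places the eigenvalues of the Jacobian in $[\beta^{-1/2},\alpha^{-1/2}]$. The optimal coupling therefore has $\Lambda\le\frac12\log(\beta/\alpha)$ for every $\kappa$. Our lower bounds thus come from the coupling, which supports the proposal in [1, Section 7.3] to use optimal transport within modes.

**Other obstructions.** The impossibility results of [11, 12] concern exactly straight flows. Ours concern regularity, and they apply to unimodal log-concave targets. Lemma 4.2 is in the tradition of characterizing distributions through regression identities [16]. Lemmas 4.3 and 4.4 are classical.

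## 6. Limitations

Our results concern the Euclidean Lipschitz constant of the exact population field. They are not lower bounds on training time or sample quality. Whitening removes the effect for a single mode, although one linear map cannot whiten several modes with different covariances.

The dimension and the shape are fixed, and the $o(1)$ terms in Theorem 3.1 depend on both. Theorem 3.2 is planar and is proved by compactness. It gives no rate in part 1 and no explicit dependence on $m$ in part 2. Theorem 3.3 treats one shape with known thick and thin directions. We do not know whether a bounded number of non-Gaussian components suffices for every shape satisfying Assumption 1.

## References

[1] G. Luo, F. Cole, S. Zhang, Y. Wan, Y. Lu, and J. Sun. Flow matching for multimodal distributions. *CVPR*, 2026, with supplementary material.

[2] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

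[3] X. Liu, C. Gong, and Q. Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*, 2023.

[4] M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.

[5] Y. Chen and E. Vanden-Eijnden. Scale-adaptive generative flows for multiscale scientific data. arXiv:2509.02971.

[6] Y. Chen, E. Vanden-Eijnden, and J. Xu. Lipschitz-guided design of interpolation schedules in generative models. arXiv:2509.01629.

[7] Y. Gao, J. Huang, and Y. Jiao. Gaussian interpolation flows. *JMLR*, 25, 2024.

[8] D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*, 2023.

[9] A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065.

[10] S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.

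[11] P. Tsimpos and Y. Marzouk. An Eulerian perspective on straight-line sampling. arXiv:2510.11657.

[12] P. Tsimpos, D. Sharp, and Y. Marzouk. One-step generative flows from unpaired data: Existence and obstructions. arXiv:2604.15439.

[13] S. Ahamed, E. Gal, M. S. R. Siddiqui, S. Ghyselincks, M. Eliasof, and E. Haber. Preconditioned flow matching. arXiv:2603.02337.

[14] Y. Zhou, L. Zheng, Y. Chen, and G. Li. Flow matching from non-Gaussian sources: A theory of efficient sampling. arXiv:2611.26407.

[15] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Second edition, Birkhäuser, 2008.

[16] A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
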